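# Neural Backstepping Tracking Control That Is Exponentially Stable for All Weights and Universal in Probability for Fully Actuated Multi-Joint Lagrangian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Xu, Ren and Wang gave a neural backstepping controller for Lagrangian systems that is globally asymptotically stable for all network weights. We show that its cost can exceed the optimum by an arbitrarily large factor, and we enlarge the architecture while keeping it memoryless and explicit. For a fully actuated system with a known model, every choice of weights gives global exponential tracking. The decay rate and disturbance gains can be prescribed independently of the weights, although the overshoot depends on them. With at least two degrees of freedom, the undisturbed closed loop can approximate any measurable family of finite-horizon motions in position, velocity and acceleration, with probability arbitrarily close to one. The initial distribution must give no mass to an explicit Lebesgue-null set, which includes the states with zero velocity error. On finite training sets outside this set, the infimal training cost equals the open-loop optimum. We give no bound on network size. For learned models whose error grows at most quadratically in velocity and linearly in position and input, we prove a tracking bound with no gain condition.

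**Index Terms.** Neural network control, backstepping, Lagrangian systems, exponential stability, universal approximation.

## I. Introduction

A neural controller whose structure guarantees stability can be trained without a verification step. The structure may, however, exclude the controllers that training should find. One would like a controller that is memoryless, globally stabilizing for all weights, and able to reproduce optimal motions.

Qian et al. [1] obtain the first two properties for Lagrangian systems. They insert an input convex potential and a neural damping matrix into a backstepping law related to that of Slotine and Li [2]. Their main theorem gives global asymptotic stability. It does not address how much performance the structure loses.

Youla-type parametrizations address this loss with dynamic controllers. They describe all stabilizing controllers for classes of discrete-time systems [3], and all locally exponentially stabilizing controllers in continuous time [4]. Memory makes a real difference here: a controller with a timer can execute a plan and then switch to a stabilizer.

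Among memoryless designs, the networks of [5] combine approximation of optimal feedback with local stability. Other designs enforce a Lyapunov inequality by a closed-form correction, following Sontag [6] and Kolter and Manek [7]. The closest to ours is that of Pauli and Barreau [8]. It is locally exponentially stable by construction, but its global stability must be verified after training. We know of no earlier architecture with all three properties.

This paper adds to the Lyapunov function of [1] a neural term that is nondecreasing along rays of the backstepping velocity error. Extra damping can then always restore the Lyapunov inequality. For fully actuated systems we prove the following.

1. With a known model, all weights give global exponential tracking, with a prescribed rate and prescribed disturbance gains (Theorems 1 and 2).
2. With a known model, no disturbance and at least two degrees of freedom, the same controllers approximate any measurable family of finite-horizon motions in probability (Theorem 3). This holds for every prescribed rate and gain, provided the initial distribution gives no mass to the null set (8).
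3. With a learned model satisfying the growth condition (13), an added damping term gives an explicit tracking bound (Theorem 4).

The main contribution is that items 1 and 2 hold for one architecture. Several ingredients are borrowed. The ReLU correction follows [7], [8], and an exponentiated network of a normalized argument is also used in [9]. Compressing cells of initial states and then steering finitely many points is an idea of Ruiz-Balet and Zuazua [10], who use time-dependent fields. For autonomous fields, [11] proves finite interpolation and obstructions to uniform approximation. Here the field must be autonomous and of second order, and it must admit a Lyapunov function of a fixed form.

Section II gives preliminaries. Section III presents the controller and its analysis. Section IV treats learned models, Section V gives an example, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\mathrm{ReLU}(a)=\max\{a,0\}$. For a curve $\gamma$, $\|\gamma\|_{C^2}$ is the largest of the sup norms of $\gamma,\dot\gamma,\ddot\gamma$. Smooth means $C^\infty$. Statements about a closed loop apply to all of its solutions.

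## II. Preliminaries

### A. Euler-Lagrange Equation

Consider
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)=u+\tau^d,\qquad q,u\in\mathbb R^n. \tag{1}$$
Here $M$ is symmetric and $C^1$, $C$ and $G$ are continuous, and the disturbance $\tau^d$ is measurable and locally bounded. We assume the two standard properties.

**Property 1.** $a_1I\le M(q)\le a_2I$ for constants $a_1,a_2>0$.

**Property 2.** $\dot M-2C$ is skew-symmetric.

The reference $q^d$ is $C^2$, and $q^d,\dot q^d,\ddot q^d$ are bounded.

### B. Fully Connected Neural Network

Our fully connected neural networks (FCNNs) have one or more $\tanh$ hidden layers and an affine output layer. They are smooth and bounded.

**Lemma 1 (Hornik [12]).** On a compact set, FCNNs with one hidden layer uniformly approximate any continuous function. They also uniformly approximate any globally defined $C^1$ function together with its gradient.

### C. Neural Backstepping Controller

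Fix $\alpha>0$, $m>0$ and $\kappa\ge0$, and put $c=2\min\{\alpha,m/a_2\}$. Throughout, $\Phi:\mathbb R^n\to\mathbb R$ is $C^2$, $D$ is a continuous matrix function, and for some $\bar\alpha$,
$$0\le\Phi(z)\le\bar\alpha\|z\|^2,\qquad \nabla^2\Phi\ge\alpha I,\qquad D\ge(m+\kappa)I. \tag{2}$$
Strong convexity gives
$$\Phi(z)\ge\tfrac\alpha2\|z\|^2,\qquad \|\nabla\Phi(z)\|^2\ge2\alpha\Phi(z)\ge\alpha^2\|z\|^2 .$$

The potential $\Phi=\psi+z^\top Sz$ of [1] satisfies (2) with $\alpha=2\lambda_{\min}(S)$ when its input convex network $\psi$ has $C^2$ Lipschitz activations. One may take $D=(m+\kappa)I+N^\top N$ for any matrix-valued network $N$.

Define
$$z_1=q-q^d,\qquad p=\nabla\Phi(z_1),\qquad \phi=\dot q^d-p,\qquad z_2=\dot q-\phi .$$
The controller and Lyapunov function of [1] are
$$u_B=G+M\dot\phi+C\phi-p-D(z_2)z_2,\qquad V_B=\Phi(z_1)+\tfrac12z_2^\top Mz_2 .$$
For any input $u$ we have $\dot z_1=z_2-p$ and $M\dot z_2=-Cz_2-p-Dz_2+u-u_B+\tau^d$. By Property 2,
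$$\dot V_B=-\|p\|^2-z_2^\top Dz_2+z_2^\top(u-u_B+\tau^d). \tag{3}$$

## III. Main Results

In this section $M$, $C$ and $G$ are known.

### A. Tracking Control Design

The *weights* consist of a number $r\in(0,\infty]$ and the unconstrained parameters of two FCNNs, $\pi:\mathbb R^{2n}\to\mathbb R^n$ and $\tilde\rho:\mathbb R^{2n}\to\mathbb R$. Put $\rho=\exp\tilde\rho$.

Fix a smooth nondecreasing function $\chi_0$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let
$$\chi=\chi_0(\|z_2\|/r),\qquad \Psi(z_1,z_2)=\chi\,\rho\big(z_1,z_2/\|z_2\|\big),\qquad V=V_B+\Psi,$$
with $\Psi=0$ at $z_2=0$. The function $\Psi$ is smooth. Write $\Psi_1,\Psi_2$ for its partial gradients. Since $\Psi$ is nondecreasing along rays in $z_2$,
$$z_2^\top\Psi_2\ge0\quad\text{for all weights}. \tag{4}$$

We blend $u_B$ with the torque that produces the error acceleration $\pi$:
$$u_N=G+C\dot q+M\big(\ddot q^d+\pi(z_1,\dot z_1)\big),\qquad u_0=(1-\chi)u_B+\chi u_N .$$
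Set $w=M^{-1}(u_0-C\dot q-G)-\dot\phi$ and $y=z_2+M^{-1}\Psi_2$, and define
$$\Delta=z_2^\top(u_0-u_B)+\Psi_1^\top\dot z_1+\Psi_2^\top w+c\Psi+\kappa\big(\|y\|^2-\|z_2\|^2\big).$$
The controller is
$$u=u_0-\lambda Mz_2,\qquad \lambda=\frac{\mathrm{ReLU}(\Delta)}{z_2^\top Mz_2+z_2^\top\Psi_2}, \tag{5}$$
with $\lambda=0$ at $z_2=0$.

By (4), the denominator is positive for $z_2\ne0$. For $\|z_2\|\le r/2$ we have $\Delta=0$ and $u=u_B$. Hence (5) is continuous. The choice $r=\infty$ recovers the controller of [1].

### B. Stability of the Controller

**Theorem 1.** Consider (1) with $\tau^d=0$ under (2) and (5). For all weights, every solution exists for all $t\ge t_0$ and satisfies $V(t)\le \exp(-c(t-t_0))V(t_0)$. In particular, $z=(z_1,z_2)$ satisfies
$$\|z(t)\|\le\Gamma\exp\big(-c(t-t_0)/2\big)\|z(t_0)\|,$$
where $\Gamma$ may depend on the weights but not on $t_0$ or $z(t_0)$.

*Proof.* We keep $\tau^d$ in the computation for later use. Under (5), $\dot z_2=w-\lambda z_2+M^{-1}\tau^d$. Adding $\dot\Psi$ to (3) gives
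$$\dot V=-\|p\|^2-z_2^\top(D-\kappa I)z_2-c\Psi-\kappa\|y\|^2+y^\top\tau^d+\Delta-\mathrm{ReLU}(\Delta).$$
Therefore
$$\dot V\le-\|p\|^2-m\|z_2\|^2-c\Psi-\kappa\|y\|^2+y^\top\tau^d\le-cV-\kappa\|y\|^2+y^\top\tau^d. \tag{6}$$
Also,
$$\tfrac\alpha2\|z_1\|^2+\tfrac{a_1}2\|z_2\|^2\le V\le\bar\alpha\|z_1\|^2+\big(\tfrac{a_2}2+4r^{-2}\sup\rho\big)\|z_2\|^2 .$$
For $\tau^d=0$, these inequalities exclude finite escape and give both bounds. ∎

**Theorem 2.** Consider (1) under (2) and (5), with $\kappa>0$. For all weights, solutions exist for all $t\ge t_0$, and
$$\int_{t_0}^t\|z_1\|^2\le\frac{V(t_0)}{\alpha^2}+\frac1{4\kappa\alpha^2}\int_{t_0}^t\|\tau^d\|^2 .$$
If $\|\tau^d\|^2\le d$, then
$$\|z_1(t)\|^2\le\frac{2V(t_0)}\alpha\exp(-c(t-t_0))+\frac d{2\alpha c\kappa}. \tag{7}$$

*Proof.* In (6), use $y^\top\tau^d-\kappa\|y\|^2\le\|\tau^d\|^2/(4\kappa)$. This bounds $V$ on finite intervals. Integrating the first inequality of (6), with $\|p\|\ge\alpha\|z_1\|$, gives the integral bound. The second inequality and the comparison lemma give (7). ∎

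For $\kappa=\frac12$ and $m\ge\alpha a_2$, the ultimate bound is $d/(2\alpha^2)$. The same value is stated in [1, Thm. 3] under weaker conditions, but it is derived there from a truncated Taylor expansion.

### C. Universal Approximation of Closed-Loop Motions

Write the error state as $x=(e,v)=(z_1,\dot z_1)$. A *plan* on $[0,T]$ is a Borel map $x\mapsto\gamma_x\in C^2([0,T];\mathbb R^n)$ with $(\gamma_x(0),\dot\gamma_x(0))=x$. A plan need not come from a feedback, since its motions may pass through one state with different accelerations. Define the closed set
$$\mathcal N=\{(e,v):\ v=-\beta\nabla\Phi(e)\text{ for some }\beta\in[0,1]\}. \tag{8}$$

**Theorem 3.** Let $n\ge2$ and $\tau^d=0$, and fix any $\alpha,m,\kappa,\Phi,D$ satisfying (2). Let $\mu$ be a Borel probability measure on $\mathbb R^{2n}$ with $\mu(\mathcal N)=0$. For every plan on $[0,T]$ and every $\varepsilon>0$, there are network sizes, weights, and a compact set $K$ with $\mu(K)>1-\varepsilon$ such that the following holds. For every initial time $t_0$ and initial error state $x\in K$, the closed loop (1), (5) satisfies
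$$\|z_1(t_0+\cdot)-\gamma_x\|_{C^2}<\varepsilon,\qquad \Psi\big(z(t_0+T)\big)<\varepsilon .$$

Theorems 1 and 2 still apply to these weights, from every initial state. The second inequality shows that the approximation does not merely postpone a large transient: for $t\ge t_0+T$,
$$V_B(t)\le\big(V_B(t_0+T)+\varepsilon\big)\exp(-c(t-t_0-T)).$$

The set $\mathcal N$ is a $C^1$ image of $\mathbb R^n\times[0,1]$, so every $\mu$ with a density is allowed.

More generally, suppose $\mu\{v=0\}=0$ and $\Phi=\psi+e^\top Se$. Then $\mu(\mathcal N)=0$ for almost every positive definite $S$. Indeed, a state with $v\ne0$ lies in $\mathcal N$ only if $e\ne0$ and $\nabla\psi(e)+2Se\in\mathbb Rv$. This confines $S$ to a proper affine subspace, and Fubini's theorem applies.

The proof of Theorem 3 merges most initial states into finitely many trajectories, puts these in general position, and builds $\rho$ along them. We use two conventions.

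- To *discard* is to pass to a compact subset while losing arbitrarily little measure. We do so finitely many times.
- To *split* a set along a countable Borel cover is to replace it by finitely many disjoint compact subsets, each inside one member of the cover. By inner regularity, this loses arbitrarily little measure.

**Lemma 2 (General position).** Let $H(b,t)\in\mathbb R^{n_3}$ be smooth, where $t$ ranges over a subset of $\mathbb R^{n_1}$. Suppose $H$ is affine and surjective in the finite-dimensional variable $b$ for each $t$. Let $E$ be a locally Lipschitz image of a subset of $\mathbb R^{n_2}$, and suppose both parameter sets are $\sigma$-compact. If $n_1+n_2<n_3$, then for almost every $b$ we have $H(b,t)\notin E$ for all $t$.

*Proof.* The set of bad $b$ is $\sigma$-compact, hence measurable. Locally in $t$, write $b=(b',b'')$ with $H$ invertible in $b'\in\mathbb R^{n_3}$. For fixed $b''$, the bad $b'$ form a locally Lipschitz image of a subset of $\mathbb R^{n_1+n_2}$, which is null. Apply Fubini's theorem and take a countable cover in $t$. ∎

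**Lemma 3 (Merging).** Let $n\ge2$, let $K$ be a compact subset of an open set $U\subset\{v\ne0\}$, and let $a\in\mathbb R^n$ and $\eta,t_*>0$. After discarding from $K$, there are an open set $U'$ with $K\subset U'\subset U$, a continuous $k:U'\to\mathbb R^n$ with $\|k-a\|<\eta$, and a finite set $F\subset U'$ such that:

(a) Solutions of $\ddot e=k(e,\dot e)$ are unique in forward time. The solution from $x\in K$ is in $F$ at a time $\theta(x)\in(0,t_*)$. This time, and the arc $A_x$ traced until then, depend continuously on $x$.

(b) The map $k$ is smooth near $F$. For small $t>0$, the solution from each $f\in F$ lies outside $A=\bigcup_{x\in K}A_x$.

*Proof. Local coordinates.* Fix $(e^0,v^0)\in K$ and rotate coordinates so that $v^0_1>0$. A subscript $\perp$ denotes the last $n-1$ entries of a vector. On $\{v_1>0\}$, put
$$\Theta(v)=(v_1,v_\perp/v_1),\qquad R(v)=v_1^{-1}\,\partial\Theta/\partial v,\qquad b^0=R(v^0)a .$$
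The matrix $R(v)$ is invertible, and
$$\sigma=e_1,\qquad Y=e_\perp-\tfrac12\sigma^2b^0_\perp,\qquad W=\Theta(v)-\sigma b^0$$
are smooth coordinates. Take $k=R(v)^{-1}(b^0+b)$. With $\sigma$ as the independent variable, the dynamics become
$$Y'=W_\perp,\qquad W'=b(\sigma,Y,W). \tag{9}$$

There are $\bar b>0$ and a neighborhood $U'\subset U\cap\{v_1>v_1^0/2\}$ of $(e^0,v^0)$ on which $\|b\|\le\bar b$ implies $\|k-a\|<\eta$. Split $K$ along finitely many such neighborhoods and shrink them to be disjoint. It then suffices to treat $K\subset U'$.

*Slabs.* Choose $\ell>0$ so small that solutions from $K$ with $\|b\|\le\bar b$ stay in $U'$ while $\sigma$ increases by $2\ell$, and take time less than $t_*$ to do so. Choose levels $\sigma_j=\sigma_0+j\ell$ whose hyperplanes are $\mu$-null. For small $g\in(0,\ell/10)$, discard the points with $|\sigma-\sigma_j|<5g$ for some $j$.

We set $b=0$ outside the slabs $\sigma_j\le\sigma<\sigma_j+2g$. The $j$th slab serves the points of $K$ between $\sigma_{j-1}$ and $\sigma_j$. Only finitely many slabs are needed, and $b=0$ in the others. Fix one slab and translate $\sigma$ in (9) so that $\sigma_j=0$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$, positive on $(-\infty,g)$, and zero on $[g,\infty)$.

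*Grids.* Given a finite measure and a mesh $h$, take a cubic grid of mesh $h$ with null faces. Let $Q(\xi)$ be the center of the cube containing $\xi$. Let $H$ be a smooth map, compactly supported in the open cube of side $h$ centered at $0$, with $\|H(\xi)\|\le\|\xi\|$ and $H(\xi)=\xi$ on a slightly smaller closed cube. For all but an arbitrarily small measure of points $\xi$, the difference $\xi-Q(\xi)$ lies in the smaller cube. We discard the other points.

*First stage.* Choose such a pair $(Q_1,H_1)$, of mesh $h_1$, for the distribution of $W(0)$. For $0\le\sigma<g$, set
$$b=\zeta'(\sigma)\,H_1\!\Big(\frac{W-Q_1(W)}{\zeta(\sigma)}\Big).$$
The retained solutions are $W=\bar W+\zeta(\sigma)(W(0)-\bar W)$, where $\bar W=Q_1(W(0))$. Thus $W(g)=\bar W$. For small $h_1$, we have $\|b\|\le\bar b$.

*Second stage.* Put $\tilde Y=Y-\sigma Q_1(W)_\perp$. Choose $(Q_2,H_2)$, of mesh $h_2$, for the distribution of $\tilde Y(g)$. Let $H_0$ be a smooth $[0,1]$-valued cutoff, compactly supported in the centered open cube of side $h_1$ and equal to $1$ on the ball of radius $h_1/4$. For $g\le\sigma<2g$, set $b_1=0$ and
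$$b_\perp=\zeta''(\sigma-g)\,H_0\big(W-Q_1(W)\big)\,H_2\!\Big(\frac{\tilde Y-Q_2(\tilde Y)}{\zeta(\sigma-g)}\Big).$$
With $\bar Y=Q_2(\tilde Y(g))$, consider the curves
$$\tilde Y=\bar Y+\zeta(\sigma-g)\big(\tilde Y(g)-\bar Y\big),\qquad W=\bar W+(0,\tilde Y').$$
For small $h_2$, we have $\|b\|\le\bar b$ everywhere and $\|W-\bar W\|<h_1/4$ on these curves. They therefore solve (9). At $\sigma=2g$ they satisfy $(\tilde Y,W)=(\bar Y,\bar W)$, which takes finitely many values.

*Conclusion.* Both formulas for $b$ extend smoothly by zero across the grid faces. Each is smooth on its half-open slab, including the left end. Each tends uniformly to zero at both ends, because $\zeta'$ and $\zeta''$ vanish at $0$ and $g$. Hence $b$ is continuous. Forward uniqueness holds on each half-open slab by smoothness, and it extends to the right end by continuity.

Let $F$ consist of the points reached at the levels $\sigma_j+3g$. The explicit solutions give (a). The set $A$ misses every region $\sigma_j+3g<\sigma<\sigma_j+5g$, and $b=0$ near $F$. This gives (b). ∎

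*Proof of Theorem 3.* Assume $\varepsilon\le1$ and let $\eta=\varepsilon/(10(1+T)^2)$. The value of $z_2$ at $x$ is $s(x)=v+\nabla\Phi(e)$. Where $s(x)\ne0$, the input of $\rho$ is
$$P(x)=(e,\omega),\qquad \omega=s(x)/\|s(x)\|.$$
Note that $\mathcal N$ contains both $\{v=0\}$ and $\{s=0\}$.

*Step 1: finitely many target motions.* Polynomials with rational coefficients are dense in $C^2$. By splitting, we obtain finitely many disjoint compact sets $K_i$ outside $\mathcal N$ and polynomials $\bar\gamma_i$ with $\|\gamma_x-\bar\gamma_i\|_{C^2}<\eta$ for $x\in K_i$. Let $K=\bigcup K_i$.

We have
$$u_N-u_B=M\big(\pi+\nabla^2\Phi(e)\,v\big)+Cz_2+p+Dz_2 .$$
Since the reference is bounded, there is a constant $B\ge0$ such that, at all times,
$$z_2^\top(u_N-u_B)\le B \tag{10}$$
whenever $e,v,\pi(x)$ are within distance $1$ of $\bar\gamma_i(t),\dot{\bar\gamma}_i(t),\ddot{\bar\gamma}_i(t)$, respectively, for some $i$ and $t\in[0,T]$.

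Let $\varrho$ solve $\dot\varrho+c\varrho=-(B+1)$ with $\varrho(T)=\eta$. It is positive and decreasing on $[0,T]$. Choose $t_*\in(0,T/2)$ so that $\varrho(T-t_*)<2\eta$, and so that each $\bar\gamma_i$ and its first two derivatives vary by less than $\eta$ on intervals of length $t_*$.

*Step 2: a choice of $\rho$ near the initial states.* Fix $(e,\omega)\in P(K)$. The velocities of the states of $K$ with this image are $\varsigma\omega-\nabla\Phi(e)$, where $\varsigma$ ranges over a compact subset of $(0,\infty)$. If their convex hull contained $0$, the state with the smallest $\varsigma$ would lie in $\mathcal N$. So some vector $\xi$ satisfies $\xi^\top v>0$ for all of them. By compactness, the same $\xi$ works for all states of $K$ whose image is near $(e,\omega)$.

Split $P(K)$ along finitely many such neighborhoods, using the image measure, and restrict $K$ accordingly. Enclose the pieces in disjoint open sets $O_l\subset\mathbb R^{2n}$, with vectors $\xi_l$. On $O=\bigcup O_l$ define
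$$\rho_0(e,\omega)=\Lambda\exp(-L\,\xi_l^\top e),\qquad(e,\omega)\in O_l .$$
Take $L$ so large that $L\xi_l^\top v>c+1$ on $K\cap P^{-1}(O_l)$. Then take $\Lambda$ so large that $\rho_0>\max\{B+1,\varrho(0)\}$ on $P(K)$.

Let $\Omega$ be the set of $x$ with $s(x)\neq0$, $P(x)\in O$, and
$$\rho_0>\varrho(0),\qquad \partial_e\rho_0^\top v+c\rho_0<-(B+1)\qquad\text{at }P(x). \tag{11}$$
This set is open, contains $K$, and lies in $\{v\ne0\}$.

*Step 3: merging and continuation.* Choose disjoint open sets $U_i$ with $K_i\subset U_i\subset\Omega$, on which $\|e-\bar\gamma_i(0)\|<\eta$ and $\|v-\dot{\bar\gamma}_i(0)\|<\eta$. Apply Lemma 3 in each $U_i$ with $a=\ddot{\bar\gamma}_i(0)$. Denote the combined feedback by $k_0$, and the combined data by $F,\theta,A_x,A$.

For small $t_1\in(0,t_*/2)$, the $k_0$-solutions from $F$ on $[0,2t_1]$ are disjoint embedded arcs in $\Omega$. They lie where $k_0$ is smooth and avoid $A$ for $t>0$.

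For $f\in F\cap U_i$, define a smooth motion $e_f$ on $[0,T]$, with state $X_f=(e_f,\dot e_f)$ and $X_f(0)=f$. Its acceleration equals that of the $k_0$-solution on $[0,t_1]$, equals $\ddot{\bar\gamma}_i$ on $[2t_1,T]$, and is a smooth convex combination of the two in between. Then $\|\ddot e_f-\ddot{\bar\gamma}_i\|<2\eta$, so
$$\|e_f-\bar\gamma_i\|_{C^2}\le2(1+T)^2\eta .$$
Call $X_f([0,t_1])$ the *stem* of $f$.

*Step 4: general position.* Replace $e_f(t)$ by $e_f(t)+\zeta_0(t)b_f(t)$. Here $\zeta_0$ is smooth, zero for $t\le t_1$ and positive for $t>t_1$, and $b_f$ is an $\mathbb R^n$-valued cubic polynomial. Let $b$ collect all the coefficients. By Hermite interpolation, $b\mapsto(X_f(t),X_{f'}(t'))$ is onto $\mathbb R^{4n}$ whenever $(f,t)\ne(f',t')$ and $t,t'>t_1$.

For times beyond $t_1$, Lemma 2 gives each of the following for almost every $b$.

1. $X_f(t)$ avoids $\{v=0\}$ and $\{s=0\}$. The required inequality is $1+n<2n$.
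2. $P(X_f(t))\ne P(X_{f'}(t'))$ for $(f,t)\ne(f',t')$. Pairs with the same image have the form $\big(x,(e,\varsigma s(x)-\nabla\Phi(e))\big)$ with $\varsigma>0$. The required inequality is $2+(2n+1)<4n$.
3. $X_f(t)$ avoids $P^{-1}(P(\mathcal A))$, where $\mathcal A$ is any one fixed stem or arc $A_x$. This set has two parameters, so the required inequality is $1+2<2n$.

All three inequalities hold for $n\ge2$.

The set of pairs $(x,b)$ for which item 3 fails with $\mathcal A=A_x$ is $\sigma$-compact. By Fubini's theorem, for almost every $b$, item 3 holds for $\mu$-almost every $x\in K$. Fix such a $b$ that also satisfies items 1 and 2, satisfies item 3 for all stems, and changes each $e_f$ by less than $\eta$ in $C^2$. Discard so that item 3 holds for every $x\in K$, and shrink $A$ accordingly. This is the last discard, and we arrange that $\mu(K)>1-\varepsilon$.

Let $A^+$ be the union of $A$ and the stems, and let $\mathcal Z=A\cup\bigcup_fX_f([0,T])$. Both sets are compact, and $v\ne0$ and $s\ne0$ on $\mathcal Z$. Moreover:

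**(G)** The map $(f,t)\mapsto P(X_f(t))$ is injective on $F\times(t_1,T]$, and its image misses $P(A^+)$.

*Step 5: the ideal feedback.* By (G) and the choice of stems, the curves $X_f$ are disjoint smooth embedded arcs. Hence some smooth $k_1$ on $\mathbb R^{2n}$ satisfies $k_1(X_f(t))=\ddot e_f(t)$ for all $f,t$.

The compact sets $A$ and $\bigcup_fX_f([t_1,T])$ are disjoint. Take a smooth cutoff $\beta$ equal to $1$ near $A$, whose support is compact in the domain of $k_0$ and misses the second set. Put
$$k=\beta k_0+(1-\beta)k_1 .$$
This map is continuous and equals $k_0$ near $A$. It is smooth near each curve $X_f$, and $k(X_f)=\ddot e_f$.

Thus, for $x\in K$, the equation $\ddot e=k(e,\dot e)$ has a unique forward solution $X_x$ on $[0,T]$. It follows $A_x$ and then $X_f(t-\theta(x))$ for some $f$.

On the first part, its position, velocity and acceleration differ from those of $\gamma_x$ by less than $3\eta$. On the second part, the perturbation, the time shift and Step 1 each add at most $\eta$ to the bound of Step 3. The total $C^2$ error is therefore at most $5(1+T)^2\eta=\varepsilon/2$. The same estimates show that, for $x\in\mathcal Z$, the triple $(e,v,k(x))$ meets the condition of (10) with distance at most $1/2$.

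*Step 6: the ideal function $\rho$.* We construct a smooth $\rho_*>0$ on $\mathbb R^{2n}$ such that
$$\partial_\omega\rho_*=0,\qquad \partial_e\rho_*^\top v+c\rho_*\le-(B+1)\qquad\text{at }P(x),\text{ for all }x\in\mathcal Z. \tag{12}$$

Choose $t_1<t_2<t_3<t_*$ with $X_f([0,t_3])\subset\Omega$ for all $f$. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $[0,t_2]$ and $\vartheta=1$ on $[t_3,T]$. Put
$$\varrho_f(t)=(1-\vartheta(t))\,\rho_0(P(X_f(t)))+\vartheta(t)\varrho(t).$$
By (11),
$$\dot\varrho_f+c\varrho_f\le-(B+1)+\dot\vartheta\,(\varrho-\rho_0)\le-(B+1).$$

Prescribe the value $\rho_0$ on $P(A^+)$, and the value $\varrho_f(t)$ at $P(X_f(t))$ for $t>t_1$. By (G) this is consistent. We cover $\mathbb R^{2n}$ by open sets, each carrying a smooth positive function that takes the prescribed values and satisfies (12) there.

- On $O\setminus\bigcup_fP(X_f([t_2,T]))$, use $\rho_0$. This set contains $P(A^+)$ by (G). Every state of $\mathcal Z$ mapped into it lies in $\Omega$ and has prescribed value $\rho_0$.
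- Given $f$ and $t'\in(t_1,T]$, take a small relatively open interval $I\subset(t_1,T]$ around $t'$. Since $\dot e_f(t')\ne0$, some smooth positive function of $e$ alone equals $\varrho_f(t)$ at $e_f(t)$ for $t\in I$. Use it on the complement of the compact set $P(\mathcal Z\setminus X_f(I))$. By (G), this complement contains $P(X_f(t'))$.
- Outside $P(\mathcal Z)$, use the constant $1$.

Combine these functions by a smooth partition of unity. At a point of $P(\mathcal Z)$, all participating functions have the same value, so the derivatives of the partition cancel. The gradient of the result is thus a convex combination of their gradients. This proves (12).

Since $T-\theta(x)>T-t_*>t_3$, we also have $\rho_*(P(X_x(T)))=\varrho(T-\theta(x))<2\eta$.

*Step 7: the networks.* Choose $r<\frac12\min_{\mathcal Z}\|s\|$. Where $\|s\|>r$, we have $\chi=1$, $\Psi_1=\partial_e\rho$ and $\|\Psi_2\|\le\|\partial_\omega\rho\|/r$. If (10) also applies, then
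$$\Delta\le B+\partial_e\rho^\top v+c\rho+\|\Psi_2\|\Big(\|\pi+\nabla^2\Phi(e)v\|+\frac{2\kappa\|s\|}{a_1}+\frac{\kappa\|\Psi_2\|}{a_1^2}\Big).$$
The right side does not depend on time. By (12), it is at most $-1$ on $\mathcal Z$ when $(\pi,\rho)=(k,\rho_*)$.

Hence there is a compact neighborhood $\mathcal Z'\subset\{\|s\|>r\}$ of $\mathcal Z$ on which $\Delta<0$ at all times, provided that $\pi$ is uniformly close to $k$ on $\mathcal Z'$ and $\tilde\rho$ is $C^1$-close to $\log\rho_*$ on $P(\mathcal Z')$. Lemma 1 supplies networks $(\pi_j,\tilde\rho_j)$ whose errors in these norms tend to zero. For large $j$ we have $\lambda=0$ on $\mathcal Z'$, so the closed loop there is exactly $\ddot e=\pi_j(e,\dot e)$.

We claim that its solutions converge to $X_x$, uniformly on $[0,T]$ and uniformly in $x\in K$ and $t_0$. Suppose not. Then for some $\delta>0$, small enough that $\mathcal Z'$ contains the closed $\delta$-neighborhood of $\mathcal Z$, there are infinitely many $j$ with a solution from some $x_j\in K$ that first reaches distance $\delta$ from $X_{x_j}$ at an elapsed time $T_j\le T$.

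Up to time $T_j$, both sequences of curves are uniformly Lipschitz. By the Arzelà–Ascoli theorem, subsequences converge to two solutions of $\ddot e=k(e,\dot e)$ that start at the same point of $K$ and end at distance $\delta$. This contradicts Step 5.

By uniform continuity, the accelerations and the terminal values of $\Psi$ also converge uniformly. Both assertions therefore hold for large $j$. ∎

Three features of Theorem 3 cannot be removed by another continuous, memoryless, time-invariant design. To see this, take a constant reference.

- *Two degrees of freedom are needed.* For $n=1$ and $T=2$, the phase curves of $t+t^2/2$ and $2t$ cross transversally, with accelerations $1$ and $0$. Nearby motions also cross with different accelerations, which no such feedback allows.
- *States with $v=0$ must be excluded when $\kappa>0$.* Suppose a feedback gives acceleration $a$ at $(e,0)$. The constant disturbance $-Ma$ makes this state an equilibrium. The ultimate bound in (7) then forces $\|Ma\|^2\ge2\alpha c\kappa\|e\|^2$. So the motion $\gamma\equiv e\ne0$ cannot be approximated in $C^2$.
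- *An exceptional set is needed.* Take $\mu$ with a positive density and a plan whose initial acceleration jumps across a hyperplane. No continuous feedback approximates it uniformly almost everywhere.

### D. Learning Optimization Formulation

As in [1], training minimizes a cost $J(x)=\int_0^Tl(t,z_1,\dot z_1,u)\,dt$ along the undisturbed system started from $x$. Let $l$ be continuous and nonnegative. Let $J^*(x)$ be the infimum over all bounded measurable open-loop inputs whose solution exists on $[0,T]$.

**Corollary 1.** Under the hypotheses of Theorem 3, for every $\varepsilon>0$ some controller (5) satisfies $J(x)<J^*(x)+\varepsilon$ on a set of $\mu$-measure greater than $1-\varepsilon$. In particular, for any $x_1,\dots,x_N\notin\mathcal N$,
$$\inf\sum_{j=1}^NJ(x_j)=\sum_{j=1}^NJ^*(x_j),$$
where the infimum is over network sizes and weights.

*Proof.* By (1), a motion determines its input, and bounded inputs correspond to bounded accelerations. A bounded measurable acceleration is a bounded almost-everywhere limit of polynomials with rational coefficients. By dominated convergence, $J^*(x)$ is the infimum over this countable family. The cost of each member is continuous in $x$, so $J^*$ is Borel.

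For each $x$, select the first member with cost below $J^*(x)+\varepsilon/2$. This defines a plan. On a compact set of measure greater than $1-\varepsilon/2$, only finitely many members are selected. By uniform continuity, a sufficiently small $C^2$ error changes their costs there by less than $\varepsilon/2$. Theorem 3 now gives the first assertion.

For the second, take $\mu$ uniform on the points $x_j$ and $\varepsilon<1/N$. ∎

For a general $\mu$, the corollary does not control the cost on the exceptional set. We therefore make no claim about the expected value of an unbounded cost.

## IV. Learned Model Approximation and Controller Design

Suppose that only a learned model $\hat M,\hat C,\hat G$ is available, and that it satisfies the assumptions of Section II-A. Let $\hat u,\hat V,\hat y,\hat c$ be the quantities $u,V,y,c$ built from this model. Assume that for some $\delta<\infty$ and all $t,q,\dot q,u$,
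$$\big\|M^{-1}(u+\tau^d-C\dot q-G)-\hat M^{-1}(u-\hat C\dot q-\hat G)\big\|\le\delta\big(1+\|q\|+\|\dot q\|^2+\|u\|\big). \tag{13}$$

This holds if $\tau^d$ is bounded, $G$ and $\hat G$ grow at most linearly, and $\|C\|$ and $\|\hat C\|$ are bounded by a multiple of $\|\dot q\|$. Unlike the linear bound assumed in [1, Thm. 4], it allows input-dependent inertia errors and quadratic Coriolis errors.

We add classical nonlinear damping [13, Sec. 14.2]:
$$u=\hat u-\nu\hat R^2\hat M\hat y,\qquad \hat R=1+\|q\|+\|\dot q\|^2+\|\hat u\|. \tag{14}$$

**Theorem 4.** Consider (1) under (2), (13) and (14). For all weights and every $\nu>0$, solutions exist for all $t\ge t_0$ and satisfy
$$\|z_1(t)\|^2\le\frac{2\hat V(t_0)}\alpha\exp(-\hat c(t-t_0))+\frac{a_2\delta^2}{2\alpha\hat c\nu}.$$

*Proof.* The derivative of $\hat V(t,q,\dot q)$ is affine in $\ddot q$, with coefficient $g=\hat Mz_2+\Psi_2=\hat M\hat y$. By (6), it is at most $-\hat c\hat V$ at the acceleration $\hat M^{-1}(\hat u-\hat C\dot q-\hat G)$.

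By (13), the true acceleration differs from this one by $-\nu\hat R^2M^{-1}g$ plus a vector of norm at most $\delta\hat R$. Hence
$$\dot{\hat V}\le-\hat c\hat V+\delta\hat R\|g\|-\frac\nu{a_2}\hat R^2\|g\|^2\le-\hat c\hat V+\frac{a_2\delta^2}{4\nu}.$$
This excludes finite escape. The comparison lemma and $\hat V\ge\frac\alpha2\|z_1\|^2$ give the bound. ∎

The controller does not need to know $\delta$. Theorem 3 is not claimed for an inexact model.

## V. Example

We compare (5) with the controller of [1] analytically. Let $n=2$, $M=I$, $C=0$, $G=0$, $\tau^d=0$, $q^d=0$ and $T=1$. Start from $e(0)=0$ and $\dot e(0)=(1,0)$, a state outside $\mathcal N$. For $0<h\le1$, take the positive definite quadratic cost
$$l=(2e_1-e_2)^2+u_1^2+h^3\big(\|e\|^2+u_2^2\big).$$
Braking the first joint is expensive, and the second joint should compensate for its motion.

### A. The Proposed Controller

The motion $e_1=t$, $e_2=2t-2h(1-\exp(-t/h))$ has cost at most $4h^2+h^3(5/3+2/h)<8h^2$. By Corollary 1, some controller (5) has $J<8h^2$, for any prescribed $\alpha$, $m$ and $\kappa$.

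### B. The Controller of Qian et al.

Under $u_B$, the function $V_B$ is nonincreasing and $V_B(0)=\frac12$. Thus $\|z_2\|\le1$. Convexity gives $e^\top p\ge0$, so
$$\tfrac{d}{dt}\tfrac12\|e\|^2=e^\top(z_2-p)\le\|e\| .$$
Hence $e_2(t)\le\|e(t)\|\le t$.

Let $a$ and $b$ be the $L^2(0,1)$ norms of $2e_1-e_2$ and $u_1$. The Cauchy–Schwarz inequality gives $e_1(t)\ge t-bt^{3/2}/\sqrt3$, and therefore
$$0\le t\le(2e_1-e_2)+2bt^{3/2}/\sqrt3 .$$
Taking $L^2$ norms yields $1\le\sqrt3a+b\le2\sqrt{a^2+b^2}$.

So $J\ge\frac14$ for every admissible $\Phi$ and $D$, whatever the network sizes. The ratio of the best costs in the two classes is at least $1/(32h^2)$, which is unbounded as $h\to0$.

## VI. Conclusions

A radially monotone neural term enlarges the controller class of [1] while giving global exponential tracking and prescribed disturbance gains for all weights. For known, fully actuated systems with at least two degrees of freedom, the enlarged class approximates every finite-horizon plan in probability, provided the initial distribution gives no mass to $\mathcal N$. Its infimal cost on finite training sets outside $\mathcal N$ is the open-loop optimum.

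The approximation theorem is an existence result. The networks it produces may be large and steep, and we have not shown that gradient descent finds them. Bounds on network size and on the torque outside the set $K$ remain open.
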